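\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mcal}{\mathcal}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Communication vs Distributed Computation:\\ a proof with one parity per group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main result of Ezzeldin, Karmoose and Fragouli on coded MapReduce. A cluster of $K$ servers evaluates $Q$ functions of $N$ files, and each file is stored on $r$ servers according to the symmetric placement of Li et al. The result states that, under the usual divisibility conditions, communication load $(K-r)/(rK)$ is achievable with $rNQ(K-r+1)/K$ computations. Earlier proofs follow labeled pieces of data from each sender to each receiver and count subsets of servers. We observe that, once zeros are inserted in the right places, the transmissions of a group of servers form a single parity. Decoding is then one cancellation, and no subsets need to be counted. We also show that the same rule for skipping computations applies to any placement and any fixed-length shuffle that is correct on all inputs.
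\end{abstract}

\section{Introduction}
A MapReduce cluster~\cite{DG} can save communication by storing each file on several servers. With $K$ servers and $r$ copies of each file, the Coded Distributed Computing (CDC) scheme of Li, Maddah-Ali, Yu and Avestimehr~\cite{LMYA} attains the optimal communication load $(K-r)/(rK)$. For $N$ files and $Q$ output functions, it computes $rNQ$ intermediate values. Ezzeldin, Karmoose and Fragouli~\cite[Proposition~1]{EKF} showed that a fraction $(K-r+1)/K$ of this work is enough. Their proof goes through the encoders and decoders of CDC to find the values that each server uses.

We start from a different view of the shuffle. Suppose that each server in a group wants one string and knows the strings wanted by the others. The XOR of all the strings would satisfy everyone, but no server knows all its terms. A server does know this XOR, however, at any position where its own string is known to be zero, and we are free to insert such positions.

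A small example shows the idea. Take $K=N=Q=3$ and $r=2$. Server $i$ evaluates function $i$ and stores every file except file $i$, so it lacks one intermediate value. Let the three missing values be the two-bit strings $x$, $y$ and $z$. Insert one zero in each and add them:
\[
\begin{array}{cccc}
 & 0 & x_1 & x_2\\
\oplus & y_1 & 0 & y_2\\
\oplus & z_1 & z_2 & 0\\ \hline
 & y_1\oplus z_1 & x_1\oplus z_2 & x_2\oplus y_2
\end{array}
\]
Server $i$ can compute every row except row $i$, so it can broadcast the sum of column $i$. The bottom line becomes public, and each server cancels the two rows it knows. The three missing values are computed twice and the other six once, which makes $12$ computations in place of $18$.

Our first contribution is a complete proof of \cite[Proposition~1]{EKF} along these lines. It covers every integer $r\in[1:K]$ under the placement and divisibility assumptions made there, and it uses no outside result, not even the correctness of CDC. The proposition and the underlying code are known; what we simplify is the proof.

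Our second contribution is to show that the saving in computation does not depend on the code. It is available for any fixed-length shuffle that is correct on all inputs, by running that shuffle with some of its inputs set to zero.

\noindent{\bf Related Work.}
The closest earlier proofs are the one in~\cite{EKF} and the case $g=r$ of the scheme of Yan, Yang and Wigger~\cite[Sec.~IV]{YYWa}, which is the most direct one we know. Our Map phase is the same as in these papers. Yan et al.\ also proved a matching converse~\cite{YYWb} and extended the construction to placement delivery arrays~\cite{YYWc}. Serving a group with one XOR is the idea of Maddah-Ali and Niesen~\cite{MN}, whose central transmitter knows all the data. Ji, Caire and Molisch~\cite{JCM} removed that transmitter by splitting the data among the senders, and CDC does likewise. The exchange within one group is isolated, and proved by splitting, in~\cite[Lemma~2]{KR}. The reading of the coded load as the uncoded load divided by $r$ is already in~\cite{LMYA}. Our staggered zeros resemble the rotating parity layout of RAID~5~\cite{PGK}. We have not seen either use of zeros in earlier proofs of this result.

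\section{System Model}
\noindent{\bf Notation.}
We write $[a:b]$ for $\{a,\dots,b\}$ and $\oplus$ for bitwise XOR.

\medskip
\noindent{\bf MapReduce framework.}
We use the model of~\cite{EKF}. Output function $q\in[1:Q]$ is determined by the intermediate values $v_{q,1},\dots,v_{q,N}$. Each $v_{q,n}$ is a string of $T$ bits computed from file $n$. The $K$ servers work in four phases.

\noindent 1) \emph{Placement Phase:} File $n$ is stored on a nonempty set $\mcal{A}_n$ of servers. Each function $q$ is assigned to one server, which we call the \emph{owner} of $v_{q,1},\dots,v_{q,N}$. The value $v_{q,n}$ is \emph{local} if its owner belongs to $\mcal{A}_n$, and \emph{remote} otherwise.

\noindent 2) \emph{Map Phase:} Each server computes some of the values of the files it stores.

\noindent 3) \emph{Shuffle Phase:} Each server broadcasts a message that depends only on the values it has computed. All servers receive it without error.

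\noindent 4) \emph{Reduce Phase:} From the messages and its computed values, each server recovers all the values it owns and evaluates its functions.

\medskip
\noindent{\bf Performance metrics.}
Three quantities describe a scheme.

\noindent$\bullet$ \emph{Load Redundancy.} This is the average $r$ of $|\mcal{A}_n|$ over the files.

\noindent$\bullet$ \emph{Computation Load.} This is the number $C_{\rm total}$ of values computed in the Map phase, summed over the servers.

\noindent$\bullet$ \emph{Communication Load.} This is the ratio $L$ of the number of broadcast bits to $QNT$.

\section{On the computations needed for the optimal communication load}
\noindent{\bf The symmetric placement.}
Let $r\in[1:K]$, $N=\binom{K}{r}\eta_1$ and $Q=K\eta_2$, where $\eta_1$ and $\eta_2$ are positive integers. In the placement of~\cite{LMYA}, every set of $r$ servers equals $\mcal{A}_n$ for exactly $\eta_1$ files, and every server is assigned $\eta_2$ functions. Each file therefore has $rQ/K$ local values and $(K-r)Q/K$ remote values.

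\medskip
\noindent{\bf One parity per group.}
The following is \cite[Proposition~1]{EKF}, with the integrality condition on $T$ made explicit (see Remark~\ref{rem:div}).

\begin{prop}\label{prop:main}
Consider the symmetric placement with $r\in[1:K]$. If $r<K$, assume that $r$ divides $\eta_1\eta_2T$. Then there is a scheme with
\begin{equation}\label{eq:main}
L=\frac{K-r}{rK},\qquad C_{\rm total}=\frac{rNQ(K-r+1)}{K}.
\end{equation}
\end{prop}

\begin{proof}
Compute each local value at its owner, and each remote value at all $r$ servers that store its file. This takes $rQ/K+r(K-r)Q/K$ computations per file, which gives $C_{\rm total}$.

It remains to deliver the remote values; for $r=K$ there are none. Assign a remote value with file $n$ and owner $i$ to the \emph{group} $\mcal{A}_n\cup\{i\}$. Fix a group $\mcal{S}$ and number its members $0,\dots,r$. Let $V_i$ be the concatenation, in a fixed order, of the values assigned to $\mcal{S}$ and owned by $i$. They come from the $\eta_1$ files with $\mcal{A}_n=\mcal{S}\setminus\{i\}$. Hence every member other than $i$ has computed $V_i$, and $V_i$ has $\eta_1\eta_2T=rb$ bits for an integer $b$.

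Insert $b$ zeros after the first $ib$ bits of $V_i$, call the result $U_i$, and set
\begin{equation}\label{eq:parity}
Y=U_0\oplus U_1\oplus\dots\oplus U_r .
\end{equation}
Member $i$ broadcasts the bits of $Y$ in positions $[ib+1:ib+b]$. It can do so because $U_i$ is zero there and it knows the other terms. Now all of $Y$ is public, and member $i$ cancels those other terms to obtain $U_i$, and so $V_i$.

Each group thus broadcasts $(r+1)b$ bits to deliver $r(r+1)b$ remote bits. The remote bits are a fraction $(K-r)/K$ of all $QNT$ bits, so $L=(K-r)/(rK)$.
\end{proof}

\begin{rem}\label{rem:div}
In~\cite{EKF} each value is cut into parts of $T/r$ bits, which presumes that $r$ divides $T$. Our condition is implied by that one. Some condition is unavoidable: for $K=r+1$, the load in \eqref{eq:main} corresponds to $(r+1)\eta_1\eta_2T/r$ bits, which is an integer only if $r$ divides $\eta_1\eta_2T$.
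\end{rem}

\begin{rem}
The count in \eqref{eq:main} is described in~\cite{EKF} as the minimum for CDC, and this is also immediate. In CDC, each server in $\mcal{A}_n$ XORs a part of each remote value $v_{q,n}$ into its message, so it must compute that value. Each local value must be computed at least once. These are exactly the computations counted above. The converse over all schemes is a separate result~\cite{YYWb}, which we neither use nor reprove.
\end{rem}

\noindent{\bf Comparison with earlier proofs.}
When $r$ divides $T$, the bits of each $V_i$ can be ordered so that the segments of $Y$ are exactly the CDC transmissions. The proof above nevertheless does without two steps of the earlier arguments.

\noindent$\bullet$ \emph{Tracking pieces.} In \cite{LMYA,EKF,YYWa,KR}, the data wanted by a server are split into $r$ pieces labeled by their senders, and a group has $r+1$ separate XORs. One checks, for each sender and each receiver, that the interfering pieces are known, and then reassembles the decoded pieces. In \eqref{eq:parity} a group has one XOR, and a receiver cancels whole strings without regard to who sent what.

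\noindent$\bullet$ \emph{Counting subsets.} In~\cite{EKF}, the work of a server is summed over the groups containing it, and a ratio of binomial coefficients is then simplified. In~\cite{YYWa}, both loads come from such counts. Here both follow from the numbers of local and remote values of one file, and the number of groups never enters.

\section{An Achievable Computation Load for Other Shuffles}
The proof of Proposition~\ref{prop:main} is complete as it stands. One may ask whether its Map phase relies on the particular shuffle \eqref{eq:parity}. It does not, because a server needs no computation to know a value that has been replaced by zero.

\begin{prop}\label{prop:any}
Fix any placement in which each function has one owner. Suppose that, when every server is given all the values of its files, some shuffle with fixed message lengths and communication load $L$ is correct for every choice of the $T$-bit strings $v_{q,n}$. Then $L$ is achievable with
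\begin{equation}\label{eq:any}
C_{\rm total}=\sum_{(q,n)\ \text{local}}1+\sum_{(q,n)\ \text{remote}}|\mcal{A}_n| .
\end{equation}
\end{prop}

\begin{proof}
Compute each local value at its owner, and each remote value $v_{q,n}$ at every server in $\mcal{A}_n$. This gives \eqref{eq:any}. Put $v'_{q,n}=v_{q,n}$ for remote values and $v'_{q,n}=0$ for local values. Every server knows all the strings $v'_{q,n}$ of its files, so the given shuffle and its decoders can be run on $v'$, with load $L$. Each server thereby obtains the remote values it owns, and it has already computed the local ones.
\end{proof}

For the symmetric placement, \eqref{eq:any} is the count in \eqref{eq:main}. Thus, if the correctness and communication load of CDC are taken as known, as they are in~\cite{EKF}, this one substitution replaces the examination of its encoders and decoders.

\begin{thebibliography}{10}

\bibitem{DG}
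J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' \emph{Commun. ACM}, vol.~51, no.~1, pp.~107--113, 2008.

\bibitem{LMYA}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~109--128, 2018. arXiv:1604.07086.

\bibitem{EKF}
Y.~H. Ezzeldin, M.~Karmoose, and C.~Fragouli, ``Communication vs distributed computation: An alternative trade-off curve,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017, pp.~279--283. arXiv:1705.08966.

\bibitem{YYWa}
Q.~Yan, S.~Yang, and M.~Wigger, ``A storage-computation-communication tradeoff for distributed computing,'' in \emph{Proc. Int. Symp. Wireless Commun. Systems}, 2018. arXiv:1805.10462.

\bibitem{YYWb}
Q.~Yan, S.~Yang, and M.~Wigger, ``Storage, computation, and communication: A fundamental tradeoff in distributed computing,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018. arXiv:1806.07565.

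\bibitem{YYWc}
Q.~Yan, S.~Yang, and M.~Wigger, ``Storage-computation-communication tradeoff in distributed computing: Fundamental limits and complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{JCM}
M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, pp.~849--869, 2016.

\bibitem{KR}
K.~Konstantinidis and A.~Ramamoorthy, ``CAMR: Coded aggregated MapReduce,'' arXiv:1901.07418, 2019.

\bibitem{PGK}
D.~A. Patterson, G.~Gibson, and R.~H. Katz, ``A case for redundant arrays of inexpensive disks (RAID),'' in \emph{Proc. ACM SIGMOD}, 1988, pp.~109--116.

\end{thebibliography}
\end{document}
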